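# On the Sensing Noise Distributions That Permit Efficient Estimation with Constant Modulus Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors observe a location parameter from a bounded interval, in iid noise with a known positive density and finite Fisher information, and transmit over a Gaussian multiple-access channel. Two inequalities are derived for the Fisher information lost by arbitrary bounded encoders as the number of sensors grows. They are used to show that one constant modulus symbol per sensor attains the centralized Cramér–Rao bound asymptotically if and only if the sensing noise is Gaussian or a multiple of the logarithm of a modified half-normal variable. For $K$ peak-limited complex symbols, the best Fisher information, averaged over the parameter, is found at both extremes of the channel SNR. It equals that of the best $2K$ sample averages at low SNR and that of the best $4K$ at high SNR.

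**Index Terms:** Fisher information, characteristic function, constant modulus, asymptotic efficiency, distributed estimation

## I. Introduction

Tepedelenlioğlu, Banavar and Spanias [1] let each sensor transmit $e^{j\omega x}$, where $x$ is its observation. They found that the centralized bound can be approached only for Gaussian sensing noise, and read the remaining gap as the price of constant modulus transmission. Constant modulus, however, does not require a linear phase. We ask for which noise distributions *some* choice of phase maps is efficient.

Earlier work treats fixed transmit functions [1]–[3], obtains efficiency by sending a whole type or likelihood [4], [5], or bounds the risk of general encoders up to a logarithmic factor [6]. A converse with the exact constant must cover encoders that are discontinuous, differ between sensors, and change with the size of the network. Such encoders can beat every bound derived from the asymptotic covariance of the received signal.

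We assume throughout a bounded parameter range, a known positive noise density with finite Fisher information, and no feedback. The number of sensors tends to infinity before any limit in the SNR is taken. Theorem 1 gives two inequalities for all bounded encoders. Theorem 2 answers the question for one symbol per sensor: besides the Gaussian there is exactly one family, which includes the Gumbel and log-gamma laws. Theorems 3 and 4 show that, for peak-limited symbols, going from low to high SNR is worth exactly a doubling of the bandwidth in terms of average Fisher information.

## II. The Inequalities

Let $x_l=\theta+\eta_l$, $l=1,\dots,L$, with $\theta\in\Theta=[0,\theta_R]$ and $0<\theta_R<\infty$. The $\eta_l$ are iid with a positive, locally absolutely continuous density $p$, and $I=\int (p')^2/p<\infty$. Then $p'$ is integrable and $p$ is bounded. The score is $s_\theta(x)=-(p'/p)(x-\theta)$. Expectations and norms $\|\cdot\|_q$ are taken under $\theta$, and $[z]_n$ denotes $z$ clipped to $[-n,n]$.

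For each $L$, let $u_1,\dots,u_L$ be measurable maps from $\mathbb R$ to the unit ball of $\mathbb R^d$. Put

$$S=\sum_l u_l(x_l),\qquad y=S+\nu,\qquad \Delta=L^{-1/2}\sum_l s_\theta(x_l),$$

where $\nu\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of the observations. The map $\theta\mapsto\prod_l p(x_l-\theta)$ is continuously differentiable in $L^1$, so the score of $y$ is $\sqrt L\,E[\Delta|y]$. The Fisher information in $y$ is therefore $L(I-\ell(\theta))$, where

$$\ell(\theta)=E(\Delta-E[\Delta|y])^2 .$$

Fix an independent vector $\zeta$ whose characteristic function vanishes outside the unit ball, for example one with a product of Fejér densities. Let $\tilde\ell(\theta)$ be the corresponding loss for $\tilde y=y+\zeta$.

A *$k$-space* is a linear space of bounded measurable functions that contains the constants and has dimension at most $k+1$. For such a space $W$, a compact interval $J$ of positive length and $n\ge1$, define

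$$\delta(\theta,W)=\min_{f\in W}E(s_\theta-f)^2,\qquad \delta_{J,n}(\theta,W)=\min_{f\in W}E\big[H_n(s_\theta-f)1_J\big].$$

Here $H_n(z)=\max_{|r|\le n}(2rz-r^2)$ is Huber's function [7], so $0\le\delta_{J,n}\le\delta\le I$.

**Theorem 1.** *Fix $d,\sigma,J,n$. Let $W_l$ be the $d$-space spanned by $1$ and the coordinates of $u_l$. There are $2d$-spaces $W_l^+$, not depending on $\theta$, such that for every $\theta\in\Theta$, as $L\to\infty$,*

$$\tilde\ell(\theta)\ge\frac1L\sum_l\delta_{J,n}(\theta,W_l)-o(1),\tag{1}$$

$$\ell(\theta)\ge\frac1L\sum_l\delta_{J,n}(\theta,W_l^+)-o(1).\tag{2}$$

*Proof.* Let $(z,\mathcal W_l)$ stand for $(\tilde y,W_l)$ or $(y,W_l^+)$. The spaces $W_l^+$ are constructed in Step 4.

*Step 1: a test variable.* Let $f_l$ attain $\delta_{J,n}(\theta,\mathcal W_l)$, and let $r_l$ be the value of $[s_\theta-f_l]_n1_J$ at $x_l$. Since $H_n'(z)=2[z]_n$, the variable $r_l$ is orthogonal to $\mathcal W_l$. Hence $Er_l=0$ and

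$$2E[r_ls_\theta(x_l)]-Er_l^2=\delta_{J,n}(\theta,\mathcal W_l).$$

Put $R=L^{-1/2}\sum_l r_l$, so that $ER^2\le n^2$ and $ER^4\le3n^4$. Then

$$E(\Delta-E[\Delta|z])^2\ge 2E[R(\Delta-E[\Delta|z])]-ER^2\ge\frac1L\sum_l\delta_{J,n}(\theta,\mathcal W_l)-2\sqrt I\,\|E[R|z]\|_2 .$$

Because $ER^4$ is bounded, it suffices to prove that $E[R|z]\to0$ in $L^1$.

*Step 2: a criterion.* Write $U_l=u_l(x_l)$. Let $\varphi_l$ and $\kappa$ be the characteristic functions of $U_l$ and $z-S$, and set

$$q_l=1-|\varphi_l|^2,\qquad Q=\sum_lq_l,\qquad A(t)=L^{-1/2}\sum_l\big|E[r_le^{jt\cdot U_l}]\big|.$$

The Cauchy–Schwarz inequality gives $A\le n\sqrt Q$. We show that $E[R|z]\to0$ in $L^1$ provided that, for every $M$,

$$\sup\{A(t):\ |t|\le M,\ Q(t)\le M,\ \kappa(t)\ne0\}\to0.\tag{3}$$

With $U_l'$ an independent copy of $U_l$, we have $q_l(t)=\frac12E|1-e^{jt\cdot(U_l-U_l')}|^2$. Thus $\sqrt Q$ is even and subadditive, a fact we use as in Halász's method [8]. Let $\Sigma=\mathrm{Cov}(S)$ and $\Gamma=\mathrm{Id}+\Sigma$. Since $1-\cos a\ge a^2/3$ for $|a|\le2$,

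$$Q(t)\ge\tfrac23\,t^T\Sigma t,\qquad |t|\le1.\tag{4}$$

Let $t_0$ minimize $Q$ on a closed cube of diameter one. On that cube $Q(t-t_0)\le4Q(t)$, so (4) gives

$$6Q(t)\ge(t-t_0)^T\Gamma(t-t_0)-1.$$

The integral of $e^{-Q/2}$ over the cube is therefore at most $C_d(\det\Gamma)^{-1/2}$. Summing over a tiling by such cubes and using $|\kappa(t)|\le e^{-\sigma^2|t|^2/2}$,

$$\int_{|t|\ge M}|\kappa|^2e^{-Q/2}\,dt\le c_M(\det\Gamma)^{-1/2},\qquad M\ge0,\tag{5}$$

where $c_M$ is finite, does not depend on $L$, and tends to zero as $M\to\infty$.

The signed measure $E[R;\,z\in\cdot\,]$ has a density $F$, with Fourier transform

$$\hat F(t)=\kappa(t)L^{-1/2}\sum_lE[r_le^{jt\cdot U_l}]\prod_{i\ne l}\varphi_i(t).$$

Hence $|\hat F|^2\le|\kappa|^2A^2e^{1-Q}$. The factor $A^2e^{-Q/2}\le n^2Qe^{-Q/2}$ is bounded, and is small where $Q$ is large. By (3) it tends to zero uniformly on $\{|t|\le M,\ \kappa\neq0\}$ for every $M$. Now (5) and Plancherel's theorem yield $\int F^2=o((\det\Gamma)^{-1/2})$.

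The ellipsoid $\Omega=\{a:|\Gamma^{-1/2}(a-ES)|\le M\}$ has volume $O((\det\Gamma)^{1/2})$, so $\int_\Omega|F|\to0$. Also $\int_{\Omega^c}|F|\le nP(z\notin\Omega)^{1/2}$. This is small for large $M$, uniformly in $L$, because $E|\Gamma^{-1/2}(S-ES)|^2\le d$ and $z-S$ has a fixed law. Thus $\int|F|\to0$, as claimed.

*Step 3: proof of (1).* Here $\kappa$ vanishes for $|t|>1$. Put $X=t\cdot(U_l-EU_l)$. By orthogonality,

$$|E[r_le^{jt\cdot U_l}]|=|E[r_l(e^{jX}-1-jX)]|\le\tfrac n2EX^2.\tag{6}$$

With (4), this gives $A\le nL^{-1/2}Q$ on the unit ball, which proves (3).

*Step 4: proof of (2).* Let $\mu$ be the uniform law on $J$, and let $q_l^\mu(t)=\mathrm{Var}_\mu(e^{jt\cdot u_l})$. Since $p$ is locally bounded below, $q_l^\mu\le Cq_l$. Fix $l$, $M\ge1$ and $\epsilon>0$, and let

$$\mathcal T=\{t:|t|\le M,\ q_l^\mu(t)\le\epsilon\}.$$

We construct a $2d$-space $W_l^+$ such that every $t\in\mathcal T$ has an $f\in W_l^+$ with

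$$e^{jt\cdot u_l}=e^{jf},\qquad \mathrm{Var}_\mu f\le C_M\epsilon.\tag{7}$$

Constants $C_M$ depend only on $M$ and $d$.

Choose $\tau\in(0,1/3]$ with $(d+1)!\,(d+1)(M+1)^d\tau<1$. Let $t_1,\dots,t_m$ be a maximal $\tau$-separated subset of $\mathcal T$, so $m\le C_M$. By averaging over $x_0\sim\mu$, we can choose $x_0$ so that $v=u_l-u_l(x_0)$ satisfies

$$\sum_iE_\mu|e^{jt_i\cdot v}-1|^2\le2m\epsilon.$$

Write $t_i\cdot v=2\pi N_i+\xi_i$, with $N_i$ integer-valued and $|\xi_i|\le\pi$. Let $G=\{x\in J:\max_i|\xi_i(x)|\le\tau\}$. Markov's inequality gives $\mu(G^c)\le C_M\epsilon$.

The array $(t_i\cdot v(x)/2\pi)_{i\le m,\,x\in G}$ has rank at most $d$ and entries bounded by $M$. The array $(N_i(x))$ differs from it entrywise by at most $\tau$. Its minors of order $d+1$ are thus integers of modulus less than one, and so they vanish. The functions $N_i1_G$ therefore span at most $d$ dimensions. Let $W_l^+$ be spanned by these functions and $W_l$.

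Given $t\in\mathcal T$, take $t_i$ within $\tau$ of $t$ and put $\xi=t\cdot v-2\pi N_i1_G$. Then $|\xi|\le3\tau\le1$ on $G$, and $|\xi|\le2M$ everywhere. With $\xi'$ an independent copy under $\mu$,

$$\mathrm{Var}_\mu\xi=\tfrac12E(\xi-\xi')^2\le\tfrac32q_l^\mu(t)+16M^2\mu(G^c).$$

So $f=\xi+t\cdot u_l(x_0)$ satisfies (7).

Now take $\epsilon=L^{-2/3}$, and let $M=M_L\to\infty$ so slowly that the constant in (7) is eventually at most $L^{1/12}$. Let $|t|\le M_L$. The signed measure $E[r_l;\,x_l\in\cdot\,]$ has a uniformly bounded density with respect to $\mu$, and it annihilates $W_l^+$.

If $q_l^\mu(t)\le\epsilon$, then (7) and the expansion in (6), centered under $\mu$, bound $|E[r_le^{jt\cdot U_l}]|$ by $CL^{1/12}\epsilon$. Otherwise it is at most $C\sqrt{q_l^\mu(t)}\le C'q_l(t)/\sqrt\epsilon$. Summing over $l$,

$$A(t)\le C\big(L^{-1/12}+L^{-1/6}Q(t)\big),$$

which proves (3). ∎

The next lemma removes the auxiliary noise $\zeta$ and the truncation.

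**Lemma 1.**

*(a) For fixed $\sigma$, if $\ell(\theta)\to0$ then $\tilde\ell(\theta)\to0$.*

*(b) As $\sigma\to\infty$, $\tilde\ell\le\ell+o(1)$ uniformly in $L$, $\theta$ and the encoders.*

*(c) Given $k$ and $\epsilon>0$, there are $J,n$ such that every $k$-space $W$ has a $k$-space $W'$ with $\delta(\theta,W')\le\delta_{J,n}(\theta,W)+\epsilon$ on $\Theta$.*

*Proof.* Let $\psi,\tilde\psi$ be the densities of $\nu$ and $\nu+\zeta$, and let $h(y)=E[\Delta|y]$. Predict $\Delta$ by $[h(\tilde y)]_b$ and use $\tilde\psi\le M\psi+(\tilde\psi-M\psi)_+$. For all $b,M>0$,

$$\sqrt{\tilde\ell}\le\|\Delta-[\Delta]_b\|_2+\Big(M\ell+4b^2\int(\tilde\psi-M\psi)_+\Big)^{1/2}.$$

The law of $\Delta$ is free of $\theta$, and $\Delta^2$ is uniformly integrable by the central limit theorem and $E\Delta^2=I$. So the first term is uniformly small for large $b$. The integral tends to zero as $M\to\infty$, which gives (a). For $M=1$ it is at most $E\min(1,|\zeta|/\sigma)$, which gives (b).

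For (c), take $J\supset[0,1]$ and let $f_\theta$ attain $\delta_{J,n}(\theta,W)$. From $H_n(z)\ge2|z|-1$ and $\delta_{J,n}\le I$ we get $\int_0^1|f_\theta|\le C_0$ and $\int_J|f_\theta|\le C_J$. Both constants are free of $n,\theta,W$, and $C_0$ is free of $J$.

Let $B$ be the sum of the moduli of an Auerbach basis of $W$ in $L^1(J)$. Then $\int_JB\le k+1$, and $|f|\le B\int_J|f|$ a.e. on $J$ for $f\in W$. On $G=\{x\in J:B\le n/(2C_J)\}$ we thus have $|f_\theta|\le n/2$ a.e. Put

$$W'=\Big\{f1_G+\Big(\int_0^1f\Big)1_{G^c}:f\in W\Big\}.$$

Since $H_n(z)=z^2$ for $|z|\le n$,

$$\delta(\theta,W')\le\delta_{J,n}(\theta,W)+4E[s_\theta^2;|s_\theta|>n/2]+2E[s_\theta^2+C_0^2;G^c].$$

Here $P(G^c)\le P(J^c)+2C_J(k+1)\sup p/n$, and the law of $s_\theta$ is free of $\theta$. Choose $J$ large, and then $n$. ∎

## III. Application to Distributed Estimation

Each sensor now sends $K$ complex symbols, and the fusion center receives

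$$y_L=\sqrt\rho\sum_{l=1}^Lu_l(x_l)+\nu,\qquad u_l:\mathbb R\to\mathbb C^K,\qquad\nu\sim\mathcal{CN}(0,\sigma_\nu^2\mathrm{Id}).$$

The measurable encoders $u_l$ may depend on $l$, $L$, $p$, $\theta_R$ and the SNR $\gamma=\rho/\sigma_\nu^2$. They have *constant modulus* (cm) if each coordinate has modulus one. They are *peak-limited* (pl) if each coordinate has modulus at most one. Dividing by $\sqrt{K\rho}$ gives the model of Section II with $d=2K$ and $\sigma^2=1/(2K\gamma)$.

Let $\langle\cdot\rangle$ denote the average over $\Theta$ with density $(2/\theta_R)\sin^2(\pi\theta/\theta_R)$. For either class of encoders, define the minimax efficiency and the Fisher efficiency by

$$\mathcal E_K(\gamma)=\liminf_{L\to\infty}\Big[LI\inf_{u,\hat\theta}\sup_\theta E(\hat\theta(y_L)-\theta)^2\Big]^{-1},\qquad \mathcal F_K(\gamma)=\limsup_{L\to\infty}\,\sup_u\Big(1-\frac{\langle\ell\rangle}I\Big).$$

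The van Trees inequality [9] bounds the maximal risk below by $[L(I-\langle\ell\rangle)+4\pi^2/\theta_R^2]^{-1}$. Hence

$$\mathcal E_K(\gamma)\le\mathcal F_K(\gamma)\le1.\tag{8}$$

Our benchmark is the best efficiency of the method of moments with $k$ noiseless sample averages,

$$\Lambda_k=1-I^{-1}\inf\{\langle\delta(\cdot,W)\rangle:W\text{ a }k\text{-space}\}.$$

Finally, let $V=\mathrm{span}\{1,s_\theta:\theta\in\mathbb R\}$, with functions identified if equal a.e. Put $D=\dim V-1\in\{1,2,\dots,\infty\}$.

The first assertion below is the classical description of location families that are exponential families [10], [11]. The second extends the non-integrability argument in the equality case of [1, Theorem 1].

**Lemma 2.** *Let $\Theta_0$ be dense in $\Theta$, and suppose that $V_0=\mathrm{span}\{1,s_\theta:\theta\in\Theta_0\}$ has finite dimension. Then $V_0=V$, and $V$ is the solution space of a linear differential equation with constant coefficients. Moreover, $V$ contains $x$ or $e^{\lambda x}$ for some real $\lambda\ne0$.*

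*Proof.* The space $V_0$ is closed in the distributions. It therefore contains $s_\theta$ and $\partial_\theta s_\theta=-s_\theta'$ for all $\theta\in\Theta$, so it is invariant under differentiation. If $\chi$ is the characteristic polynomial of $d/dx$ on $V_0$, a dimension count shows that $V_0$ is the kernel of $\chi(d/dx)$. This kernel is translation invariant, so $V_0=V$.

If the last assertion fails, then $\log p$ is an affine function plus a combination of terms $x^ie^{(\xi+j\omega)x}$ with $\omega\ne0$. With $h=\pi/\omega$, the averaging operator

$$f\mapsto\frac{f(\cdot)+e^{-\xi h}f(\cdot+h)}{1+e^{-\xi h}}$$

lowers the degree of the polynomial multiplying $e^{(\xi+j\omega)x}$, removes it if it is constant, and raises no other degree. Composing such operators shows that some convex combination of translates of $\log p$ is affine. Its exponential is integrable by the arithmetic–geometric mean inequality, which is impossible. ∎

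### A. The Estimator

For a bounded vector function $g$, put $\bar g=L^{-1}\sum_lg(x_l)$ and $m(\theta)=Eg(x_1)$. The derivative $m'(\theta)=E[gs_\theta]$ is continuous. Each sensor has $k$ real inputs that it can set freely in $[-\frac12,\frac12]$. For peak-limited symbols $k=2K$. For constant modulus symbols the real parts provide $k=K$.

In the *plain scheme*, $g$ has $k$ coordinates and the sensors send $cg(x_l)$ for a small constant $c$. Rescaling the output gives $\hat g$ with $\|\hat g-\bar g\|_8=O(1/L)$.

In the *layered scheme*, $g$ has $2k$ coordinates, and the first $k$ take values in a lattice $\tau\mathbb Z$. The scheme combines the summation of lattice points over the air [12] with modulo decoding from side information [13]. Let $\gamma\ge1$ and $N=\gamma^{1/4}$. The $i$th input is

$$c\Big(\frac{g_i(x_l)}\tau+\frac{g_{k+i}(x_l)}{N\sqrt L}\Big),$$

with $c$ depending only on $g$ and $\tau$. The rescaled output is

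$$z_i=\frac{L\bar g_i}\tau+\frac{\sqrt L\,\bar g_{k+i}}N+\nu_i .$$

Its first term is an integer, and $\nu_i$ is Gaussian with variance $1/(2c^2\gamma)$. Let $\{\cdot\}$ denote reduction modulo one to $[-\frac12,\frac12)$. Given a pilot estimate $\theta^*$, put

$$\hat g_i=\frac{\tau z_i}L,\qquad \hat g_{k+i}=m_{k+i}(\theta^*)+\frac N{\sqrt L}\Big\{z_i-\frac{\sqrt L\,m_{k+i}(\theta^*)}N\Big\}.$$

Clearly $\sqrt L\|\hat g_i-\bar g_i\|_8=O(1/N)$. Suppose that $\sqrt L\|\theta^*-\theta\|_8$ is uniformly bounded. Then so is $\|Z\|_8$, where $Z=\sqrt L(\bar g_{k+i}-m_{k+i}(\theta^*))+N\nu_i$. We have

$$\sqrt L(\hat g_{k+i}-\bar g_{k+i})=N\{Z/N\}-Z+N\nu_i,$$

and $|N\{Z/N\}-Z|\le2|Z|1_{|Z|\ge N/2}\le4Z^2/N$. Thus, uniformly in $L$ and $\theta$,

$$\sqrt L\,\|\hat g-\bar g\|_4\le C_g\gamma^{-1/4}.\tag{9}$$

Either scheme is followed by Le Cam's one-step correction.

**Lemma 3.** *Suppose that $s_\theta=\alpha(\theta)\cdot T+\alpha_0(\theta)$ on $\Theta$, for a vector function $T$ and a continuous $\alpha$. Let $g$ be bounded, with $g_1$ nondecreasing and nonconstant, and let $\sup_\theta\|g-T\|_2\le\epsilon$ with $\epsilon$ sufficiently small. The layered scheme admits an estimator with*

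$$\limsup_{L\to\infty}\,\sup_\theta\sqrt L\,\|\hat\theta-\theta\|_2\le I^{-1/2}+C\epsilon+C_g\gamma^{-1/4},$$

*where $C$ depends only on $\alpha$ and $I$. The bound holds without its last term for any scheme with $\sup_\theta\|\hat g-\bar g\|_8=O(1/L)$.*

*Proof.* Integration by parts gives $m_1'(\theta)=\int p(x-\theta)\,dg_1(x)>0$. Let $\theta^*\in\Theta$ minimize $|m_1(\theta^*)-\hat g_1|$. Then $|\theta^*-\theta|\le C_g|\hat g_1-m_1(\theta)|$, so $\theta^*$ is a valid pilot.

We have $\alpha\cdot m'=I+O(\epsilon)$ and $\mathrm{Var}(\alpha\cdot g)^{1/2}=\sqrt I+O(\epsilon)$. Put $\beta=\alpha/(\alpha\cdot m')$ and

$$\hat\theta=\theta^*+\beta(\theta^*)\cdot(\hat g-m(\theta^*)).$$

The error $\hat\theta-\theta$ equals

$$\beta(\theta)\cdot(\hat g-m(\theta))+(\beta(\theta^*)-\beta(\theta))\cdot(\hat g-m(\theta))+\beta(\theta^*)\cdot\int_\theta^{\theta^*}(m'(\theta^*)-m'(t))\,dt.$$

The last two terms are uniformly $o(L^{-1/2})$ in $L^2$, by the fourth moment bounds and the uniform continuity of $\beta$ and $m'$. The first has norm at most $(\mathrm{Var}(\beta\cdot g)/L)^{1/2}+|\beta|\,\|\hat g-\bar g\|_2$. ∎

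### B. Asymptotic Efficiency

We first record what the inequalities imply when nothing is lost.

**Lemma 4.**

*(a) If $\mathcal F_K(\gamma)=1$ for one of the two classes and some $\gamma$, then $D\le2K$. Moreover, for each $J$ there is a sequence of encoders $u^{(i)}$ of that class such that every element of $V$ is a limit in $L^1(J)$ of real affine functions of $u^{(i)}$.*

*(b) $\Lambda_k=1$ if and only if $D\le k$.*

*Proof.* In (a), there are encoders along a subsequence of $L$ for which $\ell(\theta)\to0$ on a set $\Theta_0$ of full measure. By Lemma 1(a) and (1), for every $J$,

$$\frac1L\sum_l\delta_{J,1}(\theta,W_l)\to0,\qquad\theta\in\Theta_0.$$

Given finitely many $\theta_i\in\Theta_0$, choose for each $L$ the sensor $l$ that minimizes $\sum_i\delta_{J,1}(\theta_i,W_l)$. Since $|z|\le H_1(z)^{1/2}+H_1(z)$, the $L^1(J)$ distance from each $s_{\theta_i}$ to this $W_l$ tends to zero.

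Linear independence survives small perturbations. Hence any $2K+2$ of the functions $1,s_\theta$ with $\theta\in\Theta_0$ are dependent on every $J$, and therefore on $\mathbb R$. Lemma 2 gives $D\le2K$. Choosing the $\theta_i$ so that $1$ and the $s_{\theta_i}$ span $V$ gives the second assertion.

The same argument, applied to $k$-spaces with $\langle\delta\rangle\to0$, proves necessity in (b). Conversely, let $1,T_1,\dots,T_D$ be a basis of $V$, and write $s_\theta=\alpha(\theta)\cdot T+\alpha_0(\theta)$. The $D$-space spanned by $1$ and the $T_i1_{|x|\le n}$ contains $s_\theta1_{|x|\le n}+\alpha_0(\theta)1_{|x|>n}$. This tends to $s_\theta$ in $L^2$ as $n\to\infty$, so $\Lambda_D=1$ by dominated convergence. ∎

**Theorem 2.** *Let each sensor send one constant modulus symbol, and fix any $\gamma\in(0,\infty)$. The following are equivalent:*

*(i) $\mathcal E_1^{\rm cm}(\gamma)=1$.*

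*(ii) $\mathcal F_1^{\rm cm}(\gamma)=1$.*

*(iii) The sensing noise is Gaussian, or*

$$p(x)\propto\exp\big(a\lambda x+be^{\lambda x}-ce^{2\lambda x}\big),\qquad a,c>0,\quad b\in\mathbb R,\quad\lambda\ne0.\tag{10}$$

*Proof.* By (8), (i) implies (ii).

Assume (ii). Lemma 4 gives $D\le2$. We claim that $p'/p$ is a polynomial of degree at most two in $x$ or in some $e^{\lambda x}$. If $D=1$, this follows from Lemma 2.

Let $D=2$, with basis $1,T_1,T_2$ of $V$. By Lemma 4, after passing to a subsequence, $(T_1,T_2)$ is a.e. on $[0,1]$ a limit of affine images of maps into the unit circle. Each such image lies on an ellipse or a line. It is thus annihilated by a nonzero polynomial of degree at most two whose quadratic part is positive semidefinite. Normalize the coefficients and pass to a limit. This gives a nonzero polynomial $P$ of the same kind with $P(T_1,T_2)=0$ a.e. on $[0,1]$. By analyticity, the relation holds on $\mathbb R$.

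The quadratic part of $P$ is not zero, since $1,T_1,T_2$ are independent. It is not definite, since $V$ contains an unbounded function by Lemma 2. So it is the square of a nonzero linear form, and there is a nonconstant $v\in V$ with $v^2\in V$.

The powers of $v$ are linearly independent, so $V=\mathrm{span}\{1,v,v^2\}$ and $v'=c_0+c_1v+c_2v^2$. Since $2vv'=(v^2)'\in V$, we must have $c_2=0$. Thus $v$ is an affine function of $x$ or of $e^{c_1x}$, which proves the claim.

In the first case of the claim, $\log p$ is at most cubic, and integrability makes $p$ Gaussian. In the second case, $e^{\lambda\eta}$ has density proportional to $t^{a-1}e^{bt-ct^2}$ on $(0,\infty)$ for some real $a,b,c$. Integrability requires $a>0$, and either $c>0$ or $c=0>b$. The last possibility takes the form (10) when $\lambda$ is halved. This proves (iii).

Assume (iii). Put $v(x)=x$ in the Gaussian case and $v(x)=e^{\lambda x}/\lambda$ otherwise. Then $v$ is increasing, its moments are bounded over $\Theta$, and $s_\theta$ is affine in $T=(v,v^2)$ with continuous coefficients. Let every sensor transmit

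$$u(x)=e^{j\omega[v(x)]_n},\qquad0<\omega n\le\pi/2.\tag{11}$$

The imaginary and real parts of $y_L/L$ give, with error $O(1/L)$, the sample average of

$$g=\Big(\frac{\sin(\omega[v]_n)}\omega,\ \frac{2(1-\cos(\omega[v]_n))}{\omega^2}\Big).$$

Here $g_1$ is nondecreasing. Taking $n$ large and then $\omega$ small makes $\sup_\theta\|g-T\|_2$ arbitrarily small. Lemma 3 gives (i). ∎

The law of $e^{\lambda\eta}$ under (10) is the modified half-normal distribution [14]. Apart from clipping, (11) is the modulator of [1] preceded by an exponential compander. That one constant modulus symbol can carry two statistics was used in [15] to estimate a location and a scale. The proof shows what limits the choice of these statistics: they must lie on a limit of ellipses. The pair $(e^x,e^{2x})$ lies on a parabola and qualifies, while $(e^x,e^{-x})$ lies on a hyperbola and does not.

Every density (10) has one exponential and one doubly exponential tail. Among symmetric noises, therefore, the Gaussian characterization of [1] holds for all phase maps.

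### C. Quantifying Relative Efficiency

For a fixed encoder, the channel noise disappears from the asymptotic variance [1], [2]. After optimization over encoders this is no longer so, and both inequalities of Theorem 1 turn out to be sharp.

**Theorem 3.** *For peak-limited encoders, every $K$ and every $\gamma\in(0,\infty)$,*

$$\Lambda_{2K}\le\mathcal F_K^{\rm pl}(\gamma)\le\Lambda_{4K},\qquad\lim_{\gamma\to0}\mathcal F_K^{\rm pl}(\gamma)=\Lambda_{2K},\qquad\lim_{\gamma\to\infty}\mathcal F_K^{\rm pl}(\gamma)=\Lambda_{4K}.$$

*Moreover, $\Lambda_{2K}<\Lambda_{4K}$ whenever $D>2K$.*

*Proof.* Average (2) over $\theta$, using dominated convergence, and apply Lemma 1(c). For any sequence of encoders, this gives $\liminf\langle\ell\rangle\ge I(1-\Lambda_{4K})$. In the same way, (1) gives $\liminf\langle\tilde\ell\rangle\ge I(1-\Lambda_{2K})$. By Lemma 1(b), $\limsup_{\gamma\to0}\mathcal F_K^{\rm pl}(\gamma)\le\Lambda_{2K}$.

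For the lower bounds, let $W$ be spanned by $1$ and the coordinates of $g$. Fix $\theta$, and let $\alpha\cdot g+\alpha_0$ attain $\delta(\theta,W)$. Predicting $\Delta$ by $\sqrt L\,\alpha\cdot(\hat g-m(\theta))$ gives

$$\sqrt{\ell(\theta)}\le\sqrt{\delta(\theta,W)}+|\alpha|\sqrt L\,\|\hat g-\bar g\|_2 .$$

Since $\ell\le I$, dominated convergence applies, and the plain scheme yields $\mathcal F_K^{\rm pl}(\gamma)\ge\Lambda_{2K}$.

In the layered scheme we may take $\theta^*=\theta$, because the predictor may depend on $\theta$. By (9), $\liminf_{\gamma\to\infty}\mathcal F_K^{\rm pl}(\gamma)\ge1-\langle\delta(\cdot,W)\rangle/I$ for every $g$ with $4K$ coordinates of which the first $2K$ are lattice-valued. Rounding a bounded $g$ to a fine lattice increases $\langle\delta\rangle$ by arbitrarily little. The limit is therefore $\Lambda_{4K}$.

Finally, let $D>k$. By Lemma 4(b), $\epsilon=I(1-\Lambda_k)/2$ is positive. For bounded $f$, the error $E(s_\theta-f)^2$ is continuous in $\theta$. By compactness, $\Theta$ splits into Borel sets $\Theta_1,\dots,\Theta_M$ with bounded functions $f_i$ such that $E(s_\theta-f_i)^2<\epsilon$ on $\Theta_i$. Every $k$-space has $\langle\delta-\epsilon\rangle\ge\epsilon$, so $\langle(\delta-\epsilon)1_{\Theta_i}\rangle\ge\epsilon/M$ for some $i$. Adjoining $f_i$ lowers $\langle\delta\rangle$ by at least $\epsilon/M$. Hence $\Lambda_{k+1}>\Lambda_k$. ∎

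**Theorem 4.** *For peak-limited encoders:*

*(a) At any fixed $\gamma$, $\mathcal F_K^{\rm pl}(\gamma)=1$ if and only if $D\le2K$.*

*(b) $\mathcal F_K^{\rm pl}(\gamma)\to1$ as $\gamma\to\infty$ if and only if $D\le4K$.*

*Suppose also that $\int s_\theta^2\,p<\infty$ for all real $\theta$. Then (a) and (b) hold for $\mathcal E_K^{\rm pl}$ as well. In addition, $\mathcal E_K^{\rm cm}(\gamma)=1$ if $D\le K$, and $\mathcal E_K^{\rm cm}(\gamma)\to1$ as $\gamma\to\infty$ if $D\le2K$.*

*Proof.* Parts (a) and (b) follow from Theorem 3 and Lemma 4. Necessity for $\mathcal E$ follows from (8).

For sufficiency, use Lemma 2 to choose a basis $1,T_1,\dots,T_D$ of $V$ with $T_1$ increasing. By hypothesis $E|T(\eta)|^2<\infty$. Also, $T(\theta+\eta)$ is affine in $T(\eta)$ with coefficients bounded over $\Theta$. Clipping and rounding the coordinates of $T$ thus gives a bounded lattice-valued $g$, with $g_1$ nondecreasing and $\sup_\theta\|g-T\|_2$ arbitrarily small. Pad $g$ and $T$ with zeros, and apply Lemma 3 to the plain scheme if $D\le k$ and to the layered scheme if $D\le2k$. ∎

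For the method of moments with fixed noiseless averages, it is known that efficiency requires the scores to lie in their span; see [16, Remark 3]. A related rigidity theorem holds for continuous encoders that compute a function exactly [17]. Theorem 4(a) needs neither a fixed encoder nor continuity. Part (b) shows why this generality matters: for $2K<D\le4K$, the loss is positive at every SNR, yet it vanishes in the limit.

## IV. Examples

Table I lists the least number $K$ of symbols for which $\mathcal E_K=1$ at a fixed SNR, or $\mathcal E_K\to1$ at high SNR. In the sixth row, the $\lambda_i$ are linearly independent over $\mathbb Q$ and include both signs.

**Table I.** Symbols per sensor needed for efficiency.

| $-\log p(x)$, up to a constant | $D$ | cm, fixed SNR | pl, fixed SNR | pl, high SNR |
|---|---|---|---|---|
| $x^2$ (Gaussian) | 1 | 1 | 1 | 1 |
| $x+e^{-x}$ (Gumbel) | 1 | 1 | 1 | 1 |
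| $e^{2x}+e^x-x$ | 2 | 1 | 1 | 1 |
| $\cosh x$ | 2 | 2 | 1 | 1 |
| $x^4$ | 3 | 2 | 2 | 1 |
| $\sum_{i=1}^re^{\lambda_ix}$ | $r$ | $r$ | $\lceil r/2\rceil$ | $\lceil r/4\rceil$ |
| Laplace, Cauchy, logistic | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

Two constant modulus entries need more than Theorems 2 and 4. For $x^4$, one symbol carries $(x,x^2)$ as in (11), and the real part of the other carries a clipped $x^3$. Lemma 3 then applies.

For the sixth row, suppose that $K<r$ symbols are efficient. By Lemma 4, $K+1$ of the exponentials are a.e. limits on $[0,1]$ of affine functions of the cosines and sines of $K$ phases. Choose $n$ with $\binom{n+K+1}{K+1}>(2n+1)^K$. Counting trigonometric polynomials shows that any $K+1$ such functions satisfy a nonzero polynomial relation of degree at most $n$. After normalization, a relation survives in the limit. This contradicts the independence of the $\lambda_i$.

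For $p\propto e^{-\cosh x}$, one constant modulus symbol is inefficient at every SNR, although its efficiency tends to one as the SNR grows. The scores in the last row are not entire functions, so $D=\infty$ by Lemma 2. For these noises, any fixed number of symbols leaves a loss that is bounded away from zero uniformly in the SNR.

## V. Conclusions

Two inequalities were obtained for the Fisher information lost in a noisy sum of arbitrary bounded encodings. Among positive densities with finite Fisher information, they identify the Gaussian laws and the family (10) as the only sensing noises for which one constant modulus symbol is asymptotically efficient. They also show that $K$ peak-limited symbols at infinite SNR retain the same average Fisher information as $2K$ symbols at vanishing SNR.

We have not determined the efficiency at intermediate SNR when $D>2K$. A full classification for constant modulus symbols with $K\ge2$, or at high SNR, also remains open.
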